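# An Exponentially Tighter Bound for Howard's Policy Iteration on MDPs with Bounded-Precision Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Howard's Policy Iteration (PI) is a standard method for solving Markov Decision Problems (MDPs). With $n$ states and $k$ actions, the best known bound on its iterations that holds for all rewards and discount factors is $O(k^n/n)$, within a linear factor of the number of policies. For $k=2$, Kalyanakrishnan, Mall and Goyal [2016] obtained an exponentially smaller bound by changing the switching rule, and suggested that Howard's own rule should admit one too. To our knowledge, such a bound has been proved only for deterministic transitions.

We prove one for stochastic MDPs whose transition probabilities have bounded precision. If the probabilities have a common denominator of at most $2^b$, then Howard's PI takes $O(k^n2^{-\varepsilon n})$ iterations, where $\varepsilon=(kb)^{-C}$ for an absolute constant $C$. The rewards and the discount factor $\gamma$ are arbitrary. If the nonzero probabilities are only assumed to be at least $2^{-b}$, the bound holds with an extra factor of $\log(2/(1-\gamma))$. For fixed $k$ and $b$, the base of the exponent is thus strictly below $k$, although by a very small margin.

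## 1 Introduction

A Markov Decision Problem (MDP) [Puterman, 1994] is a tuple $(S,A,R,T,\gamma)$. We take $S=\{1,\dots,n\}$ and $|A|=k$, with $n,k\ge2$. Action $c$ at state $i$ earns the expected reward $R(i,c)$ and leads to state $j$ with probability $T(i,c,j)$. A *policy* $\pi$ assigns an action to each state. Its *value* $V^\pi(i)$ is the expected sum of rewards from state $i$, discounted by $\gamma\in[0,1)$. The planning problem is to find a policy that maximises all values.

Policy Iteration (PI) solves this problem by repeatedly switching the actions of states at which a one-step improvement is available. Howard's PI [Howard, 1960] switches all such states at once. It is fast in practice, but the upper bound of $O(k^n/n)$ iterations due to Mansour and Singh [1999] has since been improved only in its constant [Hollanders *et al.*, 2014].

Kalyanakrishnan *et al.* [2016] introduced Batch-Switching Policy Iteration (BSPI), which applies Howard's rule to one batch of states at a time. For $k=2$ and batches of seven states, they proved a bound of $O(1.6479^n)$ iterations. Their bounds and their experiments both improve as the batch grows. Since BSPI with a single batch is Howard's PI, they proposed that Howard's PI should also have a bound exponentially below $2^n$.

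We establish a bound of this kind, for every $k$, under either of two assumptions. Let $b\ge1$ be an integer.

- **(P)** Every nonzero transition probability is at least $2^{-b}$.
- **(P+)** Every transition probability is a multiple of $1/D$, for one integer $D\le2^b$.

Note that (P+) implies (P). Our main result, Theorem 13, is that under (P+), Howard's PI takes
$$O\!\left(k^n\,2^{-n/(kb)^C}\right)$$
iterations, whatever the rewards, the discount factor and the initial policy. Under (P), the bound is multiplied by $\log(2/(1-\gamma))$. We do not reach the base $1.6479$, and we obtain no improvement when transition probabilities may be arbitrarily small.

The analysis of BSPI uses only the signs of the available improvements, whereas ours uses their sizes. A run that visits a large share of the policies passes through many different values, so few policies can be nearly tied with a typical iterate. We show that such a run also switches many states in return for little progress, and that this forces exponentially many near-ties.

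Section 2 reviews PI and collects four preliminary lemmas. Section 3 introduces "fragile" states, our device for producing near-ties. Section 4 locates fragile states along a run of Howard's PI and proves the main theorem. Section 5 concludes.

## 2 Policy Iteration

We assume (P) throughout. Except in Lemma 4 and Theorem 13, we also assume $\gamma\ge1/2$. Write
$$H=\frac1{1-\gamma},\qquad q=2^{-b-1}.$$

**Policy Evaluation.** Let $P^\pi_{ij}=\gamma T(i,\pi(i),j)$ and $G^\pi=(I-P^\pi)^{-1}$. Every nonzero entry of $P^\pi$ is at least $q$. The *score* of $\pi$ and the *occupancy* of state $j$ are
$$\Phi(\pi)=\sum_iV^\pi(i),\qquad f^\pi_j=\sum_iG^\pi_{ij}.$$
Thus $\Phi(\pi)=\sum_jf_j^\pi R(j,\pi(j))$, with $f^\pi_j\ge1$ and $\sum_jf^\pi_j=nH$. We drop the superscript when $\pi$ is clear.

The *graph* of $\pi$ has an edge $i\to j$ whenever $T(i,\pi(i),j)>0$. A set is *closed* if no edge leaves it. A state $i$ is *recurrent* if every state reachable from $i$ can reach $i$. These states then form its *class*.

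The next lemma separates the occupancies of recurrent states from the rest, as do Post and Ye [2013] and Scherrer [2013].

**Lemma 1** (Occupancies). *The following hold for every policy.*

*(a) If $j$ is reachable from $i$ by at most $d$ edges, then $f_j\ge q^df_i$.*

*(b) If $Y$ is closed and every state of $Y$ can reach $i\in Y$, then $f_i\ge q^{|Y|}H$.*

*(c) For $\kappa\in(0,1]$, call $\lfloor(\log_2f_i)/(\kappa n)\rfloor$ the level of $i$. At most $10b/\kappa$ levels occur over all states and policies.*

*Proof.* Part (a) follows from $f_j=1+\sum_if_iP_{ij}$. For (b), the occupancies in $Y$ sum to at least $|Y|H$. One of them is at least $H$, and we apply (a).

For (c), a recurrent state has $f_i\in[q^nH,nH]$ by (b). From any other state $i$, a simple path leads to a state that cannot reach $i$. Hence $G_{ii}\le q^{-n}$ and $f_i\in[1,nq^{-n}]$. The endpoints of each interval have ratio $nq^{-n}\le2^{3bn}$, so each interval meets at most $3b/\kappa+2$ levels. □

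**Policy Improvement.** A *switch* of $\pi$ is a pair $e=(i,c)$ with $c\ne\pi(i)$. Its *advantage* is
$$a^\pi_e=R(i,c)+\gamma\sum_jT(i,c,j)V^\pi(j)-V^\pi(i).$$
The switch is *improving* if $a_e^\pi>0$, and $\mathbf{IS}(\pi)$ is the set of states with an improving switch. For a set $J$ of switches at distinct states, let $\pi\oplus J$ be the policy obtained by making them. Subtracting Bellman's equations gives the standard identity
$$\Phi(\pi\oplus J)-\Phi(\pi)=\sum_{e=(i,c)\in J}f_i^{\pi\oplus J}\,a_e^\pi. \tag{1}$$

The following lemma rests on the bijectivity of the outmap of a unique sink orientation [Szabó and Welzl, 2001]. We include the short argument.

**Lemma 2** (Balance). *For every reward function and every $\beta>0$, at most $k^n\exp(-2\beta^2n/k^2)$ policies have $(k-1)n/2+\beta n$ or more improving switches.*

*Proof.* Perturb the rewards slightly, so that no advantage is zero and positive advantages stay positive.

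First let $k=2$. Suppose that $\pi\ne\sigma$ have the same set $U$ of improvable states. Let $\tau$ agree with $\sigma$ on $U$ and with $\pi$ elsewhere. By (1), $\Phi(\pi)\le\Phi(\tau)\le\Phi(\sigma)$, and one inequality is strict. Exchanging $\pi$ and $\sigma$ gives a contradiction. So each subset of $S$ is the improvable set of exactly one policy.

For general $k$, retain a uniformly random pair of actions at each state. Draw $\pi$ uniformly from the resulting 2-action MDP, and let $X$ count its improvable states there. Then $X$ is binomial with parameters $n$ and $1/2$, and $\pi$ is uniform on $A^n$. If $\pi$ has $I(\pi)$ improving switches in the full MDP, then $\mathbb E[X\mid\pi]=I(\pi)/(k-1)$. By Jensen's inequality, for $x>0$,
$$\mathbb E\exp\big(xI(\pi)/(k-1)\big)\le\mathbb E\exp(xX)\le\exp(xn/2+x^2n/8).$$
Apply Markov's inequality with $x=4\beta/(k-1)$. □

Howard's PI makes a switch of largest advantage at every state of $\mathbf{IS}(\pi)$, breaking ties arbitrarily, and leaves the other states unchanged. Fix a run $\pi_0,\dots,\pi_N$, where $\pi_N$ is optimal. For each *step* $t<N$, put
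$$\delta_t=\Phi(\pi_{t+1})-\Phi(\pi_t)>0,\qquad d_t=|\mathbf{IS}(\pi_t)\setminus\mathbf{IS}(\pi_{t+1})|.$$
The next lemma counts eliminated policies in the manner of Mansour and Singh [1999].

**Lemma 3** (Persistence). *We have $\sum_{t<N}2^{d_t}\le2k^n$. Also, at most $k^{0.6n}$ steps have $|\mathbf{IS}(\pi_t)|\le n/10$.*

*Proof.* Starting from $\pi_{t+1}$, undo the switches at any subset of $\mathbf{IS}(\pi_t)\setminus\mathbf{IS}(\pi_{t+1})$. By (1), the resulting score lies in $(\Phi(\pi_t),\Phi(\pi_{t+1})]$, unless every switch of the step was undone. This interval therefore contains the scores of at least $\max\{1,2^{d_t}-1\}\ge2^{d_t-1}$ policies. The intervals are disjoint, which proves the first claim.

By (1), $\pi_t$ has the largest score among policies that agree with it on $\mathbf{IS}(\pi_t)$. So this set and the actions of $\pi_t$ on it determine $t$. There are at most $2^{n/2}$ sets of size at most $n/10$, each with at most $k^{n/10}$ assignments. □

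The *scale* of a positive number is the interval $(2^{s-1},2^s]$, $s\in\mathbb Z$, that contains it. Let $\Lambda$ be the number of scales among $\delta_0,\dots,\delta_{N-1}$. Part (a) below follows Ye [2011]. Part (b) is a variant of a lemma of Goemans [Radzik, 1992].

**Lemma 4** (Scales). *Let $\gamma\in[0,1)$.*

*(a) We have $\Lambda=O(nk\log(nH))$, and each scale contains $\delta_t$ for at most $2nH$ steps.*

*(b) Under (P+), $\Lambda\le(nkb)^{O(1)}$.*

*Proof.* (a) Let $g_t=\Phi(\pi_N)-\Phi(\pi_t)$. By (1), $\delta_t$ is at least the largest advantage under $\pi_t$, and $g_t$ is at most $nH$ times that advantage. Thus $g_t/(nH)\le\delta_t\le g_t$. At the first step with $\delta_t\in(\delta/2,\delta]$ we have $g_t\le nH\delta$, so there are at most $2nH$ such steps.

Now apply (1) with base policy $\pi_N$, whose advantages are nonpositive. It gives $\alpha\le g_t\le nH\alpha$, where $\alpha$ is one of the fewer than $nk$ numbers $|a_e^{\pi_N}|$. So $\delta_t$ is within a factor $nH$ of one of these numbers.

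(b) Fix $x\in\mathbb R^d$, and consider the nonzero numbers $|u\cdot x|$ with $u\in\mathbb Z^d$ and $\|u\|_\infty\le B$. If they meet $2s$ scales, we can choose $s$ of them, each less than half of the previous one. The corresponding vectors $u$ have $2^s$ distinct subset sums. Hence $2^s\le(2sB+1)^d$, and $s=O(d\log(2dB))$.

The entries of $D(I-P^\pi)$ are integer polynomials in $\gamma$ of degree at most one. In each row, the absolute values of their coefficients sum to $2D$. By Cramer's rule, $\delta_t$ is the ratio of an integer combination of the numbers $\gamma^rR(i,c)$ to an integer combination of the numbers $\gamma^r$. Here $0\le r\le2n$, and the coefficients have size $2^{O(nb)}$. The numerator and denominator each meet $(nkb)^{O(1)}$ scales in absolute value, and therefore so does the ratio. □

**Complexity of Policy Iteration.** For $H\ge2$, Howard's PI takes $O(nkH\log H)$ iterations [Scherrer, 2013], so the difficulty lies with discount factors very close to 1. Fearnley [2010] gave an exponential lower bound under undiscounted criteria. Zhong and Ye [2026] recently gave one for discounted deterministic MDPs with at most two actions per state.

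Exponential improvements on $k^n$ are known for other switching rules, including BSPI and its extension to $k$ actions [Gupta and Kalyanakrishnan, 2017]. For Howard's rule, the closest earlier result is that of Goenka *et al.* [2022] on deterministic MDPs. By counting cycles, they bound every PI variant by $\mathrm{poly}(n,k)\cdot\alpha(k)^n$, where $\alpha(k)=(k-1+\sqrt{(k-1)^2+4})/2$. Mukherjee and Kalyanakrishnan [2025] obtain a subexponential bound for Howard's PI when transitions are deterministic and rewards have fixed bit-size. For stochastic 2-action MDPs, order-regular matrices [Hansen, 2012; Gerencsér *et al.*, 2015] give good bounds for $n\le7$, but have not yielded a base below 2 for general $n$.

## 3 Fragile States

We begin with exact ties.

**Proposition 5** (Motivating example). *A run of PI visits at most $k^n2^{-m}$ policies that have switches of zero advantage at $m$ different states.*

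*Proof.* By (1), every subset of these switches preserves the score. So each such policy shares its score with at least $2^m$ policies, itself included. The scores along a run are distinct. □

Near-ties do not combine so easily. One switch can greatly raise the occupancy of another state, and so magnify the effect of a second switch. To measure this interaction, define for a switch $e=(i,c)$ of $\pi$
$$\Gamma_{ej}=\gamma\sum_s\big(T(i,c,s)-T(i,\pi(i),s)\big)G^\pi_{sj}.$$
If the rewards are replaced by a vector $w$, with $w_j$ paid for every action at $j$, then the advantage of $e$ becomes $(\Gamma w)_e$.

**Definition 6** (Fragility). *Let $\theta>0$, and let $\ell\ge2$ be an integer. A switch $e=(i,c)$ of $\pi$ is* sensitive *to a state $j\ne i$ if*
$$2n\theta\,|\Gamma_{ej}|>|a_e|\,f_j.$$
*It is $(\theta,\ell)$-*fragile *if $|\Phi(\pi\oplus e)-\Phi(\pi)|\le\theta$, or if it is sensitive to at least $\ell$ states. A state is $(\theta,\ell)$-fragile if it has such a switch.*

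Fragility is preserved when $\theta$ increases. The next lemma shows that both weak and strong interaction lead to an exponential saving. From here on, $v_0$ is a sufficiently large absolute integer constant.

**Lemma 7** (Fragile policies are rare). *Let $v\ge\max\{v_0,k\}$ be an integer, and let $\kappa\in(0,1]$ satisfy $\ln(10b/\kappa)\le\sqrt v$. Let $\mathcal X$ be a set of policies, each with at least $n/v$ states that are $(\theta,v^6)$-fragile. If the scores in $\mathcal X$ differ pairwise by more than $8n^22^{\kappa n}\theta$, then*
$$|\mathcal X|\le3k^n2^{-n/(4v^7)}.$$

*Proof.* Put $\ell=v^6$ and $\theta'=4n^22^{\kappa n}\theta$. Call $\pi$ *flat* if at least $2^{n/(4v^7)}$ policies have score within $\theta'$ of $\Phi(\pi)$. These sets of policies are disjoint for different members of $\mathcal X$. So at most $k^n2^{-n/(4v^7)}$ members are flat.

Fix $\pi\in\mathcal X$, and select one fragile switch at each fragile state. One of two cases applies.

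*Case 1: at least $n/(2v)$ selected switches are sensitive to fewer than $\ell$ states.* Join two of these switches if either is sensitive to the state of the other. Every subgraph has average degree at most $2(\ell-1)$, so the graph can be coloured with $2\ell$ colours. It therefore has an independent set $F$ with $|F|\ge n/(4v^7)$.

For $J\subseteq F$, let $z=(I-P^\pi)(V^{\pi\oplus J}-V^\pi)$. Then $\Phi(\pi\oplus J)-\Phi(\pi)=f\cdot z$. By Bellman's equations, $z$ vanishes at states not switched by $J$, and for $e=(i,c)\in J$,
$$(1-\Gamma_{ei})z_i=a_e+\sum_{j\ne i}\Gamma_{ej}z_j. \tag{2}$$
Here $1-\Gamma_{ei}=\det(I-P^{\pi\oplus e})/\det(I-P^\pi)\ne0$. Each $e\in F$ alone changes the score by at most $\theta$. Taking $J=\{e\}$ therefore gives $f_i|a_e|/|1-\Gamma_{ei}|\le\theta$.

For general $J$, let $\mu=\max_jf_j|z_j|$. By independence, each term of the sum in (2) has absolute value at most $|a_e|\mu/(2n\theta)$. Hence $\mu\le\theta+\mu/2$, and $|f\cdot z|\le2n\theta\le\theta'$. This holds for all $J\subseteq F$, so $\pi$ is flat.

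*Case 2: at least $n/(2v)$ selected switches are sensitive to at least $\ell$ states.* We construct a sparse reward vector that contributes little to the score but outweighs many advantages. Let $\lambda_j$ be the level of $j$, and put $u_j=4n\theta\,2^{-\kappa n\lambda_j}$. Then
$$4n\theta\le u_jf_j\le4n\theta\,2^{\kappa n}.$$
Independently for each $j$, set $w_j=u_j$ with probability $1/\ell$, and $w_j=0$ otherwise. We always have $w\ge0$ and $f\cdot w\le\theta'$.

Take a switch $e$ and $\ell$ states to which it is sensitive. For each such state $j$, we have $|\Gamma_{ej}|u_j>2|a_e|$. Condition on $w$ outside these states, and let $x$ be the contribution of that part to $(\Gamma w)_e$.

- If $|x|>|a_e|$, then $|(\Gamma w)_e|>|a_e|$ when none of the $\ell$ states is rewarded.
- If $|x|\le|a_e|$, the same conclusion holds when exactly one is rewarded.

Each of these events has probability at least $(1-1/\ell)^\ell\ge1/4$.

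Let $E$ be the set of selected switches with $|(\Gamma w)_e|>|a_e|$. Then
$$\mathbb E\Big[|E|-\tfrac{v^5}{16}|\operatorname{supp}w|\Big]\ge\frac n{8v}-\frac n{16v}=\frac n{16v}.$$
Since $|E|\le n$, we can fix $w$ with $|E|\ge n/(16v)$ and $|\operatorname{supp}w|\le16n/v^5$. Among all switches of $\pi$, define
$$E^-=\{e:(\Gamma w)_e\le-|a_e|\},\qquad E^+=\{e:(\Gamma w)_e>|a_e|\}.$$

Suppose that $|E^-|\ge n/(48v)$. Let $J\subseteq E^-$ consist of switches at distinct states, and let $\sigma=\pi\oplus J$. Applying (1) first to $R$ and then to $w$ gives
$$|\Phi(\sigma)-\Phi(\pi)|\le-\sum_{e=(i,c)\in J}f^\sigma_i(\Gamma w)_e=f^\pi\cdot w-f^\sigma\cdot w\le\theta'.$$
The switches in $E^-$ cover at least $n/(48vk)\ge n/(4v^7)$ states, so $\pi$ is flat.

Suppose instead that $|E^-|<n/(48v)$. Since $E\subseteq E^-\cup E^+$, we have $|E^+|-|E^-|>n/(48v)$. Under the rewards $w+R$ and $w-R$, the advantages are $(\Gamma w)_e\pm a_e$. A switch outside $E^-$ is improving for at least one of these reward functions, and a switch in $E^+$ is improving for both. So under one of them, $\pi$ has at least
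$$(k-1)n/2+n/(96v)$$
improving switches. For a fixed $w$, Lemma 2 and $k\le v$ show that at most $2k^n\exp(-n/(4608v^4))$ policies have this property.

The vector $w$ depends on $\pi$, but it is specified by its support and one level for each supported state. Put $\nu=10b/\kappa$ and $s=16n/v^5$. By Lemma 1(c), the number of possible vectors is at most
$$(3\nu n/s)^s\le\exp\!\big(16nv^{-5}(\sqrt v+5\ln v)\big)\le\exp\!\big(n/(9216v^4)\big).$$
Hence at most $2k^n\exp(-n/(9216v^4))\le2k^n2^{-n/(4v^7)}$ members of $\mathcal X$ are not flat. □

We next give a sufficient condition for fragility. Call a switch $e=(i,c)$ an *$\ell$-trap* if $i$ is recurrent under $\pi\oplus e$, with a class of at most $\ell$ states.

**Lemma 8** (Small advantages). *Let $e=(i,c)$ satisfy $f_i|a_e|\le\eta$, where $\eta>0$. If $e$ is not an $\ell$-trap, then it is $(2q^{-\ell}\eta,\ell)$-fragile.*

*Proof.* Put $\theta=2q^{-\ell}\eta$. Consider excursions that leave $i$ and follow $\pi$ until they return. Subscript 0 refers to the first action $\pi(i)$, and subscript 1 to the first action $c$. Define $p_r=1-\mathbb E[\gamma^{\text{return time}}]>0$, with $\gamma^\infty=0$. For $j\ne i$, let $y_r(j)$ be the expected discounted number of visits to $j$ during the excursion.

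The time to first reach $i$ does not depend on the action at $i$, so $f_i^{\pi\oplus e}=f_ip_0/p_1$. If $p_1/p_0\ge q^\ell/2$, then (1) shows that $e$ changes the score by at most $\theta$.

Assume therefore that $p_1/p_0<q^\ell/2$. Suppose that at most $\ell$ states, including $i$, are reachable from $i$ under $\pi\oplus e$. Since $e$ is not an $\ell$-trap, one of them cannot reach $i$. This gives $p_1\ge q^\ell$, a contradiction. So there are $\ell$ states $j\ne i$ within $\ell$ edges of $i$ under $\pi\oplus e$. We show that $e$ is sensitive to each.

Let $g_j$ be the expected discounted number of visits to $j$ before reaching $i$, starting from $j$. Then $y_1(j)\ge q^\ell g_j$ and $y_0(j)\le g_j$. Decomposing at the first return to $i$ gives $G_{ij}=y_0(j)/p_0$ and
$$\Gamma_{ej}=y_1(j)-p_1G_{ij}=y_1(j)-\frac{p_1}{p_0}y_0(j)>\frac{q^\ell g_j}2.$$
Every visit to $j$ occurs either before the first visit to $i$ or during an excursion from $i$. Thus $f_j\le(n-1)g_j+f_iy_0(j)\le nf_ig_j$. Combining these inequalities,
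$$2n\theta\,\Gamma_{ej}>2\eta f_j/f_i\ge|a_e|f_j.\qquad\square$$

## 4 Howard's Policy Iteration

Consider a step from $\pi$ to $\pi'$ that raises the score by at most $\delta$. For $i\in\mathbf{IS}(\pi)$, write $e_i=(i,\pi'(i))$ and $a_i=a^\pi_{e_i}$. Let $f$ and $f'$ be the occupancies under $\pi$ and $\pi'$. By (1),
$$0<f'_ia_i\le\delta\qquad\text{for all }i\in\mathbf{IS}(\pi). \tag{3}$$

Two things can prevent us from passing from (3) to fragility through Lemma 8. The switch $e_i$ may be a trap, or $f_i$ may be much larger than $f_i'$. We deal with traps first.

**Definition 9** (Funnel). *A set $U\subseteq S\setminus\{i\}$ is a* funnel *for $i$ under $\pi$ if every edge from $U$ ends in $U\cup\{i\}$, and every state of $U$ can reach $i$.*

Whether $U$ is a funnel depends only on the actions in $U$. The empty set is a funnel. If $e=(i,c)$ is a trap with class $Z$, then $Z\setminus\{i\}$ is a funnel for $i$ under $\pi$. Funnels also have limited overlap:

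$(\ast)$ *For each state $j$, at most $M$ states $i$ have a funnel of size at most $M$ that contains $j$.*

To see this, list the states reachable from $j$ in breadth-first order. All states listed before $i$ belong to the funnel, so $i$ is among the first $M$ states after $j$.

**Lemma 10** (Deep states). *Let $\ell\le m\le M$ be positive integers. Call $i$* deep *under $\pi$ if both of the following hold.*

1. *For some action $c$ and some funnel $U$ for $i$ with $|U|<\ell$, all successors of $i$ under $c$ lie in $U\cup\{i\}$.*
2. *Some funnel for $i$ has size in $[m,M]$.*

*For $\beta>0$, at most $k^n\exp(-2\beta^2n/M^2)$ policies have $(k\ell/m+\beta)n$ or more deep states.*

*Proof.* First count the deep states for which we can take $c=\pi(i)$. Each is recurrent, with a class of at most $\ell$ states. Each also has a funnel of at least $m$ states, from which no other recurrent class is reachable. Funnels belonging to different classes are thus disjoint. So there are at most $n/m$ such classes and at most $n\ell/m$ such states.

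Now draw $\pi$ uniformly. Whether $i$ is deep does not depend on $\pi(i)$. Given that it is deep, $\pi(i)$ is a valid choice of $c$ with probability at least $1/k$. The expected number of deep states is therefore at most $kn\ell/m$.

Changing the action at $j$ preserves every funnel that avoids $j$. By $(\ast)$, it changes the number of deep states by at most $M$. The bounded-differences inequality [McDiarmid, 1989] states that such a function of $n$ independent variables exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/(nM^2))$. Take $x=\beta n$. □

When the second condition fails, we can find a fragile state nearby.

**Lemma 11** (Descent). *Let $2\le m\le L$ be integers, let $K\ge1$, and put $\theta=2nKq^{-3L}\delta$. Suppose that $i\in\mathbf{IS}(\pi)$ satisfies $f_i\le Kf_i'$ and has no funnel with size in $[m,2L]$. Then there is a funnel $U$ for $i$, with $|U|<m$, such that $U\cup\{i\}$ contains a $(\theta,L)$-fragile state of $\pi$.*

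*Proof.* Let $U$ be a largest funnel for $i$ among those with fewer than $m$ states. Let $W$ be the set of states of $\mathbf{IS}(\pi)$ reachable from $i$ under $\pi'$ by a path inside $U\cup\{i\}$. In particular, $i\in W$.

For $j\in W$, Lemma 1(a) gives $f'_j\ge q^mf'_i$ and $f_i\ge q^mf_j$. Together with (3), this yields $f_ja_j\le Kq^{-2m}\delta$.

Choose $j\in W$ whose shortest path to $i$ under $\pi$ is longest. If $e_j$ is not an $L$-trap, then $j$ is fragile by Lemma 8. So assume that it is an $L$-trap, with class $Z$.

*Case 1: $Z\cap\mathbf{IS}(\pi)=\{j\}$.* Then $\pi'$ agrees with $\pi\oplus e_j$ on $Z$, and $f'_j\ge q^LH$ by Lemma 1(b). By (1) and (3), the switch $e_j$ changes the score by at most $nHa_j\le nq^{-L}\delta$. So $j$ is fragile.

*Case 2: $j\ne i$ and $i\in Z$.* Then $U\cup Z$ is closed under $\pi$. All its states can reach $i$, since those of $Z$ can reach $j\in U$. Hence $f_i\ge q^{2L}H$ by Lemma 1(b). The switch $e_i$ changes the score by at most $nHa_i\le nKq^{-2L}\delta$. So $i$ is fragile.

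*Case 3: neither case applies.* We derive a contradiction. Either $j=i$, or $j\in U$ and $i\notin Z$. In both situations, $U\cup(Z\setminus\{i\})$ is a funnel for $i$ with at most $2L$ states. By hypothesis it has fewer than $m$ states, so $Z\subseteq U\cup\{i\}$ by the choice of $U$.

Take a shortest path under $\pi\oplus e_j$ from $j$ to the set $\mathbf{IS}(\pi)\setminus\{j\}$, and let $s$ be its endpoint. The path lies in $Z$ and is also a path under $\pi'$, so $s\in W$.

If $j=i$, then $s$ is farther from $i$ than $j$ is. If $j\ne i$, then $i\notin Z$, and every path from $s$ to $i$ under $\pi$ passes through $j$. Again $s$ is farther. This contradicts the choice of $j$. □

Call step $t$ *$v$-steady* if at least $4n/v$ states $i\in\mathbf{IS}(\pi_t)$ satisfy
$$f_i^{\pi_t}\le2^{n/v^{64}}f_i^{\pi_{t+1}}. \tag{4}$$

**Lemma 12** (Steady steps). *For every integer $v\ge\max\{v_0,k,4\ln^2b\}$, the number of $v$-steady steps is at most*
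$$200\,\Lambda\,n^3q^{-3v^{54}}\,k^n2^{-n/(2v^{110})}.$$

*Proof.* It suffices to treat one scale $(\delta/2,\delta]$. Set
$$\ell=v^6,\quad m=v^8,\quad L=v^{54},\quad\kappa=v^{-64},\quad K=2^{\kappa n},\quad\theta=2nKq^{-3L}\delta,$$
and define deep states using $M=2L$. Since $v\ge v_0$ and $\ln b\le\sqrt v/2$, we have $\ln(10b/\kappa)\le\sqrt v$.

Consider a state $i\in\mathbf{IS}(\pi_t)$ that satisfies (4). If $e_i$ is not an $\ell$-trap, then $i$ is $(\theta,\ell)$-fragile by (3) and Lemma 8. If $e_i$ is an $\ell$-trap, then either $i$ is deep or Lemma 11 applies to it. By $(\ast)$, any one fragile state is supplied by Lemma 11 for at most $m$ choices of $i$. Thus, at a $v$-steady step, $\pi_t$ has at least one of the following.

1. At least $2n/v$ deep states.
2. At least $n/v$ states that are $(\theta,v^6)$-fragile.
3. At least $n/v^9$ states that are $(\theta,(v^9)^6)$-fragile.

As $k\ell/m\le1/v$, Lemma 10 with $\beta=1/v$ bounds the number of steps of the first kind by $k^n\exp(-n/(2v^{110}))$.

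For each of the other two kinds, list the steps in order and keep every $s$-th one, starting with the first, where $s=\lceil32n^3K^2q^{-3L}\rceil$. The retained policies have scores differing by more than $s\delta/2\ge8n^2K\theta$. Apply Lemma 7, with parameter $v$ or $v^9$ respectively. The number of steps of each kind is at most
$$3s\,k^n2^{-n/(4v^{63})}\le99\,n^3q^{-3L}k^n2^{-n/(8v^{63})},$$
because $K^2\le2^{n/(8v^{63})}$. Adding the three counts proves the lemma. □

It remains to show that a long run has many steady steps. By Lemma 3, states in a long run tend to be switched many times in succession. By Lemma 1(c), their levels cannot keep falling.

**Theorem 13** (Bound for Howard's PI). *There is an absolute constant $C$ such that the following holds with $\varepsilon=(kb)^{-C}$. On an MDP with $n$ states and $k$ actions, for all rewards, all $\gamma\in[0,1)$ and every initial policy, Howard's PI terminates after*

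*(a) $O\big(k^n2^{-\varepsilon n}\log\frac2{1-\gamma}\big)$ iterations if the transitions satisfy (P);*

*(b) $O(k^n2^{-\varepsilon n})$ iterations if the transitions satisfy (P+).*

*The implied constants are absolute.*

*Proof.* If $\gamma<1/2$, Lemma 4(a) gives $N=O(n^2k\log n)$, which suffices. Assume $\gamma\ge1/2$, and set
$$v_1=\max\{v_0,k,\lceil4\ln^2b\rceil\},\qquad\nu=10b\,v_1^{64},\qquad v_2=1000\nu.$$
Take levels with $\kappa=v_1^{-64}$. At most $\nu$ levels occur, and we number them consecutively in increasing order. A pair $(t,i)$ with $i\in\mathbf{IS}(\pi_t)$ is a *fall* if the level of $i$ decreases at step $t$, and a *rise* if it increases.

For each state, divide the steps at which it is switched into maximal intervals of consecutive steps. There are $\sum_td_t$ such intervals in all. Within one interval, the net decrease in the level's number is less than $\nu$, and each rise increases that number by less than $\nu$. Therefore
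$$\#\text{falls}\le\nu\Big(\#\text{rises}+\sum_{t<N}d_t\Big). \tag{5}$$

Call a step *ordinary* if it switches more than $n/10$ states and is neither $v_1$-steady nor $v_2$-steady. A switched state that violates (4) for $v_1$ gives a fall. A rise satisfies (4) for $v_2$. So an ordinary step has at least $n/10-4n/v_1\ge n/20$ falls and fewer than $n/(250\nu)$ rises.

Suppose that at most $N/(250\nu)$ steps are not ordinary. Then there are at least $Nn/40$ falls and at most $Nn/(125\nu)$ rises. By (5), the mean of $d_t$ is at least $n/(60\nu)$. Lemma 3 and Jensen's inequality give
$$N\le2k^n2^{-n/(60\nu)}. \tag{6}$$

Otherwise, $N$ is at most $250\nu$ times the number of steps that are not ordinary. Let $\lambda=\log_2(2H)$ in case (a), and $\lambda=1$ in case (b). Since $k,b\le v_2$, Lemma 4 gives $\Lambda\le(nv_2)^{O(1)}\lambda$, and we also have $1/q\le2^{2v_2}$. By Lemmas 3 and 12,
$$\log_2\frac N{\lambda k^n}\le6v_2^{55}+O(\log(nv_2))-\frac n{2v_2^{110}}. \tag{7}$$
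If $n\ge v_2^{170}$, then $n/v_2^{110}\ge\max\{v_2^{60},n^{1/3}\}$. The right side of (7) is then at most $-n/(4v_2^{110})$, as $v_0$ is large.

If $n<v_2^{170}$, we use the trivial bound $N<k^n$. Together with (6), this shows that in every case
$$N\le2\lambda\,k^n\,2^{-n/v_2^{170}}.$$
Finally, $v_2^{170}\le(kb)^C$ for an absolute constant $C$, because $kb\ge2$. □

**Effect of Precision.** For fixed $k$ and $b$, Theorem 13(b) gives $O(c^n)$ iterations for some $c<k$. For example, it covers all 2-action MDPs whose probabilities are stored as 64-bit fixed-point numbers, with arbitrary real rewards and discount factor. The deterministic instances of Zhong and Ye [2026] satisfy (P+). The worst case on this class of 2-action MDPs is therefore exponential in $n$, with a growth rate strictly between 1 and 2.

The precision may also grow with $n$. If $k$ is fixed and the common denominator is polynomial in $n$, the bound is $O\big(k^n2^{-n/(\log n)^{O(1)}}\big)$. For fixed $k$, the saving under (P+) remains superpolynomial as long as $b\le n^{1/(2C)}$.

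## 5 Conclusion

We have shown that when the number of actions and the precision of the transition probabilities are fixed, Howard's PI visits an exponentially small fraction of the policies, whatever the rewards and the discount factor. On this class, the result confirms the qualitative prediction that Kalyanakrishnan *et al.* [2016] drew from BSPI: an exponential saving is available without changing Howard's rule.

Two questions remain open. First, our $\varepsilon$ is extremely small, and the proof does not decide whether Howard's PI matches the $O(1.6479^n)$ bound of BSPI. Second, we do not know whether the assumption on the probabilities can be removed. We use it to limit the number of occupancy levels, to handle nearly closed sets in Lemmas 8 and 11, and to eliminate the dependence on $\gamma$ in Lemma 4. An extension of this proof to all MDPs would need a substitute for each of these uses.

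## References

[Fearnley, 2010] J. Fearnley. Exponential lower bounds for policy iteration. In *Proc. ICALP*, pages 551–562, 2010.

[Gerencsér *et al.*, 2015] B. Gerencsér, R. Hollanders, J.-C. Delvenne, and R. M. Jungers. A complexity analysis of policy iteration through combinatorial matrices arising from unique sink orientations. arXiv:1407.4293, 2015.

[Goenka *et al.*, 2022] R. Goenka, E. Gupta, S. Khyalia, P. Agarwal, M. S. Wajid, and S. Kalyanakrishnan. Upper bounds for all and max-gain policy iteration algorithms on deterministic MDPs. arXiv:2211.15602, 2022.

[Gupta and Kalyanakrishnan, 2017] A. Gupta and S. Kalyanakrishnan. Improved strong worst-case upper bounds for MDP planning. In *Proc. IJCAI*, 2017.

[Hansen, 2012] T. D. Hansen. *Worst-case Analysis of Strategy Iteration and the Simplex Method*. PhD thesis, Aarhus University, 2012.

[Hollanders *et al.*, 2014] R. Hollanders, B. Gerencsér, J.-C. Delvenne, and R. M. Jungers. Improved bound on the worst case complexity of policy iteration. arXiv:1410.7583, 2014.

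[Howard, 1960] R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[Kalyanakrishnan *et al.*, 2016] S. Kalyanakrishnan, U. Mall, and R. Goyal. Batch-switching policy iteration. In *Proc. IJCAI*, 2016.

[Mansour and Singh, 1999] Y. Mansour and S. Singh. On the complexity of policy iteration. In *Proc. UAI*, pages 401–408, 1999.

[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[Mukherjee and Kalyanakrishnan, 2025] D. Mukherjee and S. Kalyanakrishnan. Howard's policy iteration is subexponential for deterministic Markov decision problems with rewards of fixed bit-size and arbitrary discount factor. In *Proc. ICAPS*, 2025.

[Post and Ye, 2013] I. Post and Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. In *Proc. SODA*, pages 1465–1473, 2013.

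[Puterman, 1994] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[Radzik, 1992] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. FOCS*, 1992.

[Scherrer, 2013] B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. In *Proc. NIPS*, pages 386–394, 2013.

[Szabó and Welzl, 2001] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *Proc. FOCS*, pages 547–555, 2001.

[Ye, 2011] Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Mathematics of Operations Research*, 36(4):593–603, 2011.

[Zhong and Ye, 2026] H. Zhong and Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147, 2026.
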